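# Negative Curvature with Inexact Derivatives: A Short Proof of Second-Order Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Berahas, Bollapragada and Dong that alternating inexact negative curvature steps with inexact gradient steps leads to second-order stationarity. The proof extends the accuracy conditions from the start of each step to the whole step. The two resulting inequalities give the decrease in the objective, and one of them also bounds the gradient at the next iterate. This removes the conversions between exact and inexact quantities and the transfer of limits between two sequences of iterates. The argument allows larger step sizes and yields the complexity bound at once. The same plan derives both of their stochastic convergence theorems from one estimate.

## 1 Introduction

The subject of this paper is the problem

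$$\min_{x\in\mathbb R^n} f(x),$$

for a smooth, possibly nonconvex function whose derivatives are known only up to deterministic or random errors. One seeks a second-order stationary point, at which $\nabla f(x)=0$ and $\nabla^2 f(x)\succeq0$. Complexity bounds refer to the relaxed requirement

$$\|\nabla f(x)\|\le\epsilon_g\quad\text{and}\quad\nabla^2f(x)\succeq-\epsilon_HI,\qquad \epsilon_g,\epsilon_H>0.\tag{1.1}$$

Curtis and Robinson [7, Theorem 1] proved second-order convergence for a method that uses exact derivatives to take a negative curvature step and a descent step in each iteration. Berahas, Bollapragada and Dong extended this to derivatives with relative errors. That extension is their main theorem [2, Theorem 2.10], and they also prove two stochastic versions [2, Theorems 3.10 and 3.12].

Their proof, the only one we know of, follows the pattern of [7]. It rewrites the decrease in $f$ in terms of exact derivatives and sums it, which shows that the gradient tends to zero at the points between the two steps. It then converts back to inexact quantities to show that these points approach the iterates, and finally transfers the limit. Related analyses concern different algorithms. In [9], the method works with fixed tolerances and a norm bound on the Hessian error. In [3], a step search is combined with probabilistic oracles. See [4] for a survey of inexact oracles.

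We instead measure both progress and stationarity by the lengths of the search directions. This principle is well established. Nesterov and Polyak [10] use it for cubic regularization. Attouch, Bolte and Svaiter [1] pair a decrease estimate with a bound on the gradient at the *next* iterate. Khanh, Mordukhovich and Tran [8, Theorem 3.2] apply the principle to gradient descent under the error condition used here, and our decrease estimate for the descent step is theirs with a general step size. Our contribution is to arrange these ideas so that the whole theorem follows from two inequalities along the steps.

After listing the contributions and fixing notation, we prove the main theorem in Section 2 and the stochastic theorems in Section 3. Section 4 contains closing comments. No result from the cited papers is used in the proofs.

### 1.1 Contributions

1. In the deterministic inexact setting, we give a direct proof of [2, Theorem 2.10] that needs no lemmas. One pair of bounds settles finite termination, both limits and the complexity result.
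2. The proof covers a larger range of step sizes, and the range for the descent step cannot be extended.
3. In the stochastic setting, one estimate gives both convergence theorems of [2] and their complexity corollary. With constant step sizes and summable noise, it also gives almost sure convergence.

### 1.2 Notation

Norms are Euclidean for vectors and spectral for matrices. At the iterate $x_k$, the vector $g_k$ and the symmetric matrix $H_k$ approximate $\nabla f(x_k)$ and $\nabla^2f(x_k)$. At the intermediate point $\hat x_k$, the vector $\hat g_k$ approximates $\nabla f(\hat x_k)$. The true and estimated amounts of negative curvature are

$$\mu_k=\max\{-\lambda_{\min}(\nabla^2f(x_k)),0\},\qquad \nu_k=\max\{-\lambda_{\min}(H_k),0\}.$$

In [2] these are written $|\lambda_{\min,k}^-|$ and $|\lambda_k^-|$.

## 2 Deterministic Inexact Setting

We first recall the hypotheses and the method of [2, Section 2.1], and then prove convergence.

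### 2.1 Assumptions, Conditions, and Algorithm

**Assumption 2.1.** The function $f$ is twice continuously differentiable and satisfies $f\ge\bar f$ for some $\bar f\in\mathbb R$. Its gradient and Hessian have Lipschitz constants $L_g>0$ and $L_H>0$ on $\mathbb R^n$.

We write $\Delta=f(x_0)-\bar f$. Fix constants $\delta>0$, $0\le\gamma_H<\gamma\le1$ and $\theta,\hat\theta,\gamma_\lambda\in[0,1)$. The following conditions are imposed at every iteration.

**Condition 2.2.** The negative curvature direction $p_k$ satisfies

$$\|p_k\|=\delta\nu_k,\qquad p_k^{\mathsf T}H_kp_k\le-\gamma\nu_k\|p_k\|^2,\qquad g_k^{\mathsf T}p_k\le0,\tag{2.1}$$

and the gradient estimate satisfies

$$|(g_k-\nabla f(x_k))^{\mathsf T}p_k|\le\theta\,|g_k^{\mathsf T}p_k|.\tag{2.2}$$

**Condition 2.3.** The Hessian estimate satisfies

$$\|(H_k-\nabla^2f(x_k))p_k\|\le\gamma_H\nu_k\|p_k\|,\tag{2.3}$$

$$|\nu_k-\mu_k|\le\gamma_\lambda\nu_k.\tag{2.4}$$

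**Condition 2.4.** The descent direction $d_k=-\hat g_k$ satisfies

$$\|\nabla f(\hat x_k)+d_k\|\le\hat\theta\,\|d_k\|.\tag{2.5}$$

**Remark 2.5.** These are Conditions 2.3, 2.5 and 2.7 of [2]. There, one computes a vector $q_k$ satisfying the first two relations in (2.1), and takes $p_k=q_k$ if $g_k^{\mathsf T}q_k\le0$ and $p_k=-q_k$ otherwise. When $H_k\succeq0$ we put $p_k=q_k=0$, and (2.1)–(2.3) hold trivially. Inequality (2.5) is Carter's norm condition [6].

**Algorithm 2.1** (two-step method of [2]). Given $x_0\in\mathbb R^n$ and $\alpha,\beta>0$, repeat for $k=0,1,\dots$:

1. Choose $H_k$, $g_k$ and $p_k$ as in Conditions 2.2 and 2.3, and set $\hat x_k=x_k+\beta p_k$.
2. Choose $d_k$ as in Condition 2.4, and set $x_{k+1}=\hat x_k+\alpha d_k$.
3. If $p_k=d_k=0$, stop and return $x_k$.

### 2.2 Convergence and Complexity Results

Put $\kappa=(\gamma-\gamma_H)/\delta$. Theorem 2.10 of [2] is the following statement restricted to the smaller ranges $\alpha\le(1-\hat\theta)^2/(L_g(1+\hat\theta))$ and $\beta\le\kappa/L_H$.

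**Theorem 2.6.** *Let Assumption 2.1 and Conditions 2.2–2.4 hold, and let*

$$0<\alpha<\frac{2(1-\hat\theta)}{L_g},\qquad 0<\beta<\frac{3\kappa}{L_H}.\tag{2.6}$$

*If Algorithm 2.1 stops at iteration $k$, then $\nabla f(x_k)=0$ and $\nabla^2f(x_k)\succeq0$. If it never stops, then*

$$\lim_{k\to\infty}\|\nabla f(x_k)\|=0\quad\text{and}\quad\liminf_{k\to\infty}\lambda_{\min}(\nabla^2f(x_k))\ge0.$$

*Proof.* By (2.1), (2.3), (2.5) and Lipschitz continuity, for all $t\ge0$,

$$p_k^{\mathsf T}\nabla^2f(x_k+tp_k)p_k\le p_k^{\mathsf T}H_kp_k+\gamma_H\nu_k\|p_k\|^2+L_Ht\|p_k\|^3\le(L_Ht-\kappa)\|p_k\|^3,\tag{2.7}$$

$$\|\nabla f(\hat x_k+td_k)+d_k\|\le(\hat\theta+L_gt)\|d_k\|.\tag{2.8}$$

Integration along the two steps gives

$$f(x_{k+1})-f(x_k)=\beta\nabla f(x_k)^{\mathsf T}p_k+\int_0^\beta(\beta-t)\,p_k^{\mathsf T}\nabla^2f(x_k+tp_k)p_k\,dt+\int_0^\alpha\nabla f(\hat x_k+td_k)^{\mathsf T}d_k\,dt.\tag{2.9}$$

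By (2.2), the first term is at most $\beta(1-\theta)g_k^{\mathsf T}p_k\le0$. By (2.8), the last integrand is at most $(\hat\theta+L_gt-1)\|d_k\|^2$. Using (2.7) for the middle term, we obtain

$$f(x_k)-f(x_{k+1})\ge a\|d_k\|^2+b\|p_k\|^3,\tag{2.10}$$

where $a=(1-\hat\theta)\alpha-\tfrac12L_g\alpha^2$ and $b=\tfrac12\kappa\beta^2-\tfrac16L_H\beta^3$ are positive by (2.6). Since $\hat\theta+L_g\alpha<2$, inequality (2.8) at $t=\alpha$ and inequality (2.4) give

$$\|\nabla f(x_{k+1})\|\le3\|d_k\|,\qquad-\lambda_{\min}(\nabla^2f(x_k))\le\mu_k\le2\|p_k\|/\delta.\tag{2.11}$$

If the algorithm stops, then $p_k=d_k=0$ and $x_{k+1}=x_k$. If it does not, then $f(x_k)$ is nonincreasing and bounded below, so (2.10) forces $p_k\to0$ and $d_k\to0$. In both cases (2.11) gives the conclusion. ∎

**Remark 2.7.** The argument compares with that of [2] as follows.

- **What is removed.** Both proofs use Taylor's formula and the lower bound on $f$. The original also uses the inequalities $\nabla f(\hat x_k)^{\mathsf T}\hat g_k\ge\|\nabla f(\hat x_k)\|^2/(1+\hat\theta)$, $\|\hat g_k\|\le\|\nabla f(\hat x_k)\|/(1-\hat\theta)$ and $\nu_k\le\mu_k/(1-\gamma_\lambda)$. It then passes through three convergent series, a subsequence argument and a transfer of limits from $\hat x_k$ to $x_k$. None of these is needed here.
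- **Why it can be removed.** Inequality (2.8) treats movement along the step as additional gradient error. Its integral gives the decrease, and its endpoint gives stationarity at $x_{k+1}$. In [2], a comparison of $\nabla f(x_{k+1})$ with $\nabla f(\hat x_k)$ appears as a further step in the complexity and stochastic proofs.
- **Step sizes.** With exact derivatives, (2.6) reduces to the ranges in [7] for the steepest descent direction. The bound on $\alpha$ is sharp for every $\hat\theta$. Take $f(x)=L_gx^2/2$ on $\mathbb R$, $x_0\ne0$, $H_k=L_g$ and $\hat g_k=L_gx_k/(1-\hat\theta)$. All three conditions hold, and $\alpha=2(1-\hat\theta)/L_g$ gives $x_{k+1}=-x_k$.

The same bounds give the complexity result [2, Corollary 2.11].

**Corollary 2.8.** *Under the hypotheses of Theorem 2.6,*

$$\#\{k:\|\nabla f(x_k)\|>\epsilon_g\}\le1+\frac{9\Delta}{a\epsilon_g^2},\qquad\#\{k:\mu_k>\epsilon_H\}\le\frac{8\Delta}{b\delta^3\epsilon_H^3}.$$

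*Thus (1.1) is reached within $\mathcal O(\max\{\epsilon_g^{-2},\epsilon_H^{-3}\})$ iterations, each using one Hessian estimate and at most two gradient estimates.*

*Proof.* Summing (2.10) and applying (2.11) gives

$$\frac a9\sum_k\|\nabla f(x_{k+1})\|^2+\frac{b\delta^3}8\sum_k\mu_k^3\le\Delta.$$

Count the terms that exceed the tolerances, adding one for $x_0$. ∎

## 3 Stochastic Setting

The estimates are now random, and their accuracy is controlled in conditional mean. We start again from (2.9) and bound the gradient directly at $x_{k+1}$.

### 3.1 Assumptions, Conditions, and Algorithm

We keep Assumption 2.1 and the constants $\delta,\gamma,\gamma_H,\gamma_\lambda$. Let $\mathbb E_k$ denote expectation given $x_0,\dots,x_k$. The expectations $\mathbb E_{k,q}$ and $\mathbb E_{\hat k}$ condition in addition on $q_k$ and on $\hat x_k$, respectively. The following are Conditions 3.1, 3.3 and 3.5 of [2].

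**Condition 3.1.** The direction $p_k=\pm q_k$ is chosen as in Remark 2.5, so that (2.1) holds. For some $\theta_k\in[0,1)$ and $\sigma_k\ge0$,

$$\mathbb E_{k,q}|(g_k-\nabla f(x_k))^{\mathsf T}q_k|\le\theta_k^2\,\mathbb E_{k,q}|g_k^{\mathsf T}q_k|+\sigma_k^2.\tag{3.1}$$

**Condition 3.2.** The Hessian estimate satisfies

$$\mathbb E_k\|(H_k-\nabla^2f(x_k))p_k\|^2\le\gamma_H^2\mu_k^2\,\mathbb E_k\|p_k\|^2,\tag{3.2}$$

$$\mathbb E_k|\nu_k-\mu_k|\le\gamma_\lambda\mu_k.\tag{3.3}$$

**Condition 3.3.** The descent direction is $d_k=-\hat g_k$, where for some $\hat\theta_k,\hat\sigma_k\ge0$,

$$\mathbb E_{\hat k}\,\hat g_k=\nabla f(\hat x_k),\qquad\mathbb E_{\hat k}\|\hat g_k-\nabla f(\hat x_k)\|^2\le\hat\theta_k^2\|\nabla f(\hat x_k)\|^2+\hat\sigma_k^2.\tag{3.4}$$

**Algorithm 3.1** (stochastic two-step method of [2]). Given $x_0$, set $\hat x_k=x_k+\beta_kp_k$ and $x_{k+1}=\hat x_k+\alpha_kd_k$ for $k=0,1,\dots$, with directions satisfying Conditions 3.1–3.3.

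**Remark 3.4.** As is implicit in [2], the point $x_0$ and the parameter sequences are deterministic, and the conditional expectations in (3.1)–(3.4) are almost surely finite.

### 3.2 Convergence and Complexity Results

Put $\rho=\delta(1-\gamma_\lambda)$ and $\tilde\kappa=\gamma/\delta-\gamma_H/\rho$. The next lemma has the hypotheses of [2, Lemma 3.8], but its conclusion concerns the iterates themselves. The bounds on the first two terms of (2.9) are condensed from that lemma. For the third, we combine the usual stochastic gradient estimate [5, Section 4] with a bound at the endpoint.

**Lemma 3.5.** *Let Assumption 2.1 and Conditions 3.1–3.3 hold with $\gamma_H<\gamma(1-\gamma_\lambda)$, so that $\tilde\kappa>0$. Let*

$$0<\alpha_k\le\frac1{L_g(1+\hat\theta_k^2)},\qquad0<\beta_k\le\frac{3\tilde\kappa}{2L_H}.\tag{3.5}$$

*Then the iterates of Algorithm 3.1 satisfy*

$$\sum_{k=0}^\infty\Big(\frac{\alpha_k}8\,\mathbb E\|\nabla f(x_{k+1})\|^2+\frac{\tilde\kappa\rho^3\beta_k^2}4\,\mathbb E\mu_k^3\Big)\le\Delta+\sum_{k=0}^\infty\big(\beta_k\sigma_k^2+L_g\alpha_k^2\hat\sigma_k^2\big).\tag{3.6}$$

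*Proof.* Write the right side of (2.9), with step sizes $\alpha_k$ and $\beta_k$, as $T_1+T_2+T_3$. Under $\mathbb E_k$, the vector $p_k$ is square integrable. So is $\nabla f(\hat x_k)$, by Lipschitz continuity, and so is $d_k$, by (3.4). Since also $\|\nabla^2f\|\le L_g$, each $T_i$ is conditionally integrable and $\mathbb E_k$ commutes with the integrals.

*First term.* The choice of sign gives $\nabla f(x_k)^{\mathsf T}p_k\le|(g_k-\nabla f(x_k))^{\mathsf T}q_k|-|g_k^{\mathsf T}q_k|$. Hence $\mathbb E_kT_1\le\beta_k\sigma_k^2$ by (3.1).

*Second term.* Let $r=(\mathbb E_k\|p_k\|^3)^{1/3}$. By (3.3) and Jensen's inequality, $\rho\mu_k\le\mathbb E_k\|p_k\|\le r$ and $\mathbb E_k\|p_k\|^2\le r^2$. By (2.1), (3.2) and the Cauchy–Schwarz inequality,

$$\mathbb E_k[p_k^{\mathsf T}\nabla^2f(x_k)p_k]\le-\frac\gamma\delta r^3+\gamma_H\mu_k\,\mathbb E_k\|p_k\|^2\le-\tilde\kappa r^3.$$

The first inequality also shows that $r<\infty$, because its other terms are finite. Lipschitz continuity of the Hessian and (3.5) now give

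$$\mathbb E_kT_2\le r^3\int_0^{\beta_k}(\beta_k-t)(L_Ht-\tilde\kappa)\,dt\le-\tfrac14\tilde\kappa\beta_k^2r^3\le-\tfrac14\tilde\kappa\rho^3\beta_k^2\mu_k^3.$$

*Third term.* Let $R=\mathbb E_k\|\nabla f(\hat x_k)\|^2+L_g\alpha_k\hat\sigma_k^2$. By (3.4) and (3.5), we have $L_g\alpha_k\mathbb E_k\|d_k\|^2\le R$ and $L_g\alpha_k\le1$. Use $\|\nabla f(\hat x_k+td_k)-\nabla f(\hat x_k)\|\le L_gt\|d_k\|$, first under the integral and then at $t=\alpha_k$:

$$\mathbb E_kT_3\le-\alpha_k\mathbb E_k\|\nabla f(\hat x_k)\|^2+\tfrac12\alpha_kR=L_g\alpha_k^2\hat\sigma_k^2-\tfrac12\alpha_kR,$$

$$\mathbb E_k\|\nabla f(x_{k+1})\|^2\le2\,\mathbb E_k\|\nabla f(\hat x_k)\|^2+2L_g^2\alpha_k^2\,\mathbb E_k\|d_k\|^2\le4R.$$

Combining these bounds yields

$$\mathbb E_k\Big[f(x_{k+1})-\bar f+\frac{\alpha_k}8\|\nabla f(x_{k+1})\|^2\Big]+\frac{\tilde\kappa\rho^3\beta_k^2}4\mu_k^3\le f(x_k)-\bar f+\beta_k\sigma_k^2+L_g\alpha_k^2\hat\sigma_k^2.$$

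Since $f\ge\bar f$, induction on $k$ shows that every term has finite expectation. Taking expectations and summing proves (3.6). ∎

We can now read off Theorems 3.10 and 3.12 and Corollary 3.14 of [2], in that order.

**Theorem 3.6.** *Under the hypotheses of Lemma 3.5, let $\sigma_k$ and $\hat\sigma_k$ be constant, and let $\sum_k\alpha_k=\infty$, $\sum_k\alpha_k^2<\infty$ and $\sum_k\beta_k<\infty$. Then*

$$\liminf_{k\to\infty}\mathbb E\|\nabla f(x_k)\|=0.$$

*Proof.* By (3.6) and Jensen's inequality, $\sum_k\alpha_k(\mathbb E\|\nabla f(x_{k+1})\|)^2<\infty$. The claim follows because $\sum_k\alpha_k=\infty$. ∎

**Theorem 3.7.** *Under the hypotheses of Lemma 3.5, let $\alpha_k$ and $\beta_k$ be constant, and let $\sum_k(\sigma_k^2+\hat\sigma_k^2)<\infty$. Then*

$$\lim_{k\to\infty}\mathbb E\|\nabla f(x_k)\|=0\quad\text{and}\quad\liminf_{k\to\infty}\mathbb E\,\lambda_{\min}(\nabla^2f(x_k))\ge0.$$

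*Both statements also hold almost surely with the expectations removed.*

*Proof.* By (3.6),

$$S:=\sum_{k=0}^\infty\mathbb E\big[\|\nabla f(x_k)\|^2+\mu_k^3\big]<\infty.$$

Hence $\|\nabla f(x_k)\|$ and $\mu_k$ tend to zero in mean, by Jensen's inequality. They also tend to zero almost surely, because a nonnegative series with finite expectation converges almost surely. Finally, $\lambda_{\min}(\nabla^2f(x_k))\ge-\mu_k$. ∎

**Corollary 3.8.** *In the setting of Theorem 3.7, at most $S\epsilon_g^{-2}$ indices have $\mathbb E\|\nabla f(x_k)\|>\epsilon_g$, and at most $S\epsilon_H^{-3}$ have $\mathbb E\mu_k>\epsilon_H$. Thus an iterate with $\mathbb E\|\nabla f(x_k)\|\le\epsilon_g$ and $\mathbb E\,\lambda_{\min}(\nabla^2f(x_k))\ge-\epsilon_H$ occurs within $\mathcal O(\max\{\epsilon_g^{-2},\epsilon_H^{-3}\})$ iterations.*

*Proof.* By Jensen's inequality, an index of the first kind contributes more than $\epsilon_g^2$ to $S$, and an index of the second kind more than $\epsilon_H^3$. ∎

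## 4 Final Remarks

All three convergence theorems of [2], and both complexity corollaries, follow from the identity (2.9) together with a bound on the gradient at the end of the descent step. In the deterministic case, the accuracy conditions already compare the errors with the computed directions. Keeping them in that form shortens the proof and gives the sharp range for the descent step size. Like the theory in [2], these results concern the two-step method and do not cover the practical Newton-CG variant proposed there.
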